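# Uncomputability of Worst-case Performance in Distributed Greedy Selection of Gaussian Sensors with Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

Abstract— **A team of $n$ agents selects sensors greedily, and each agent sees only the choices of its in-neighbors in an information graph. Over all submodular objectives, the worst-case competitive ratio of a graph is determined by a linear program. We show that no algorithm can play this role for the mutual information of linear Gaussian sensors, when their signal-to-noise ratio is bounded and their number of channels is not. There is an absolute constant $c>0$ such that, for any fixed bound on the signal-to-noise ratio, no algorithm approximates the worst-case ratio of every graph within a factor $n^c$, whatever its running time. The proof is a reduction from the theorem MIP\* = RE on nonlocal games.**

## I. Introduction

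Submodular functions model rewards with diminishing returns, and a standard example in control is the information that a set of sensors provides about a Gaussian state [1], [2]. When agents choose one sensor each, in sequence and greedily, the team collects at least half of the optimal reward [3]. If each agent sees only some of the earlier choices, the guarantee depends on the graph that records who sees whom. This dependence has been bounded through the clique and chromatic numbers [4] and the fractional independence number [5].

Downie, Gharesifard and Smith [6] asked whether worst-case examples for this strategy can be found by a program. For the class of all submodular functions they showed that they can: the worst case on a given graph solves a linear program, and two actions per agent suffice. Their program also accepts extra constraints on the function. This is useful because a designer faces a particular class of objectives, whose worst case may be much milder. It leads to the question studied here: can some program, linear or not, find the worst case among *sensing* objectives? We show that none can, even approximately, for Gaussian sensors with bounded signal-to-noise ratio (SNR) and arbitrarily many channels.

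The source of uncomputability is MIP\* = RE [7], in the version with answers of constant length [8], [9]. Nonlocal games were related to projective packings of graphs in [10], and independent set games were shown to be undecidable with a constant gap in [11]. The closest Gaussian result that we know of is the recent preprint [12] on the uncomputability of network capacity, which also passes through projections attached to the vertices of a graph. Exact validity of linear information inequalities is shown to be undecidable in [13]. These works do not concern greedy strategies, and the gap that we obtain grows as a power of the size of the instance.

*Statement of Contributions:* We prove that, for the sensors just described, the worst-case competitive ratio cannot be computed within a factor $n^c$, for an absolute constant $c>0$ (Theorem III.1). It follows that every computable guarantee, and every computable hierarchy of relaxations, is too pessimistic by this factor on infinitely many graphs. It also follows that the number of channels needed to approach the worst case has no computable bound.

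The proof has two parts. We first bound the ratio of a layered network from both sides by matrix packing problems on a graph. We then encode a nonlocal game in such a graph, amplifying the gap along expander walks. The graph construction is that of [14], [10], with the derandomized product of [15]. The main new step is its analysis. Sensors can be nearly redundant without being aligned, so a bad instance yields only approximately biorthogonal matrices, whereas a game strategy needs orthogonal ones. We recover orthogonality by a change of basis that minimizes a log-determinant potential.

## II. Preliminaries

Logarithms are natural, and $[q]=\{1,\dots,q\}$. Matrices are real unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $[A,B]=AB-BA$.

### A. Matrix Inequalities

If $B\succeq0$ and $0\preceq A\preceq\rho I$, then
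$$\frac{\operatorname{tr}((I+B)^{-1}A)}{1+\rho}\le\log\frac{\det(I+B+A)}{\det(I+B)}\le\operatorname{tr}((I+B)^{-1}A).\tag{1}$$
To see this, apply $z/(1+\rho)\le\log(1+z)\le z$ to the eigenvalues of $(I+B)^{-1/2}A(I+B)^{-1/2}$.

We use two published inequalities, both valid for complex matrices. The Powers–Størmer inequality [16] states that, for $A,B\succeq0$,
$$\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1.\tag{2}$$
The multivariate Golden–Thompson inequality [17, Corollary 3.3] states that, for Hermitian $Z_1,\dots,Z_t$,
$$\log\operatorname{tr}e^{Z_1+\dots+Z_t}\le\int_{\mathbb R}\beta(u)\log\Big\|\prod_{s=1}^te^{(1+iu)Z_s/2}\Big\|_2^2\,du.\tag{3}$$
Here $\beta(u)=\frac\pi2(\cosh\pi u+1)^{-1}$ is a probability density with second moment $1/3$.

### B. Nonlocal Games

A *game with $q$ answers* consists of a finite set $Q$ of questions, a rational distribution $\mu$ on $Q\times Q$, and a set of losing pairs $((x,a),(y,b))\in(Q\times[q])^2$.

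A *strategy* consists of a unit vector $\psi$ in a finite-dimensional complex tensor product, and positive semidefinite matrices $E_{xa}$, $E'_{yb}$ on the two factors with $\sum_aE_{xa}=I$ and $\sum_bE'_{yb}=I$. On questions $(x,y)\sim\mu$, it answers $(a,b)$ with probability $\langle\psi,(E_{xa}\otimes E'_{yb})\psi\rangle$. The *value* of the game is the supremum, over strategies, of the probability of not losing.

We say that $(x,a)$ and $(y,b)$ *conflict* if $x=y$ and $a\ne b$, or if, in one of the two orders, they form a losing pair whose questions have positive probability. A *perfect synchronous strategy* is a family of orthogonal projections $E_{xa}$ on a nonzero finite-dimensional complex space such that $\sum_aE_{xa}=I$, and $E_{xa}E_{yb}=0$ for all conflicting pairs.

**Theorem II.1** ([7], [8, Theorem 6.10]; see [9, Section 1 and Theorem 2.2])**.** *There are constants $q\ge2$ and $\delta\in(0,1)$, and an algorithm that maps each Turing machine $M$ to a game with $q$ answers, with the following properties. If $M$ halts, the game has a perfect synchronous strategy. Otherwise its value is at most $1-\delta$.*

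The references describe synchronous strategies through a tracial state on a finite-dimensional algebra. Restricting to one matrix block in the support of the state gives the form above.

### C. Expanders

For each $\lambda>0$ there is an integer $D\ge2$ with the following property. For every $j\ge2$, one can construct a $D$-regular multigraph on $j^2$ vertices whose transition matrix is $K^2$, where $K$ is symmetric and stochastic and $\|K-J\|\le\lambda$. Here $J$ is the matrix that averages over the vertices. A fixed even power of the Margulis–Gabber–Galil graph has this property [18, Section 8]. We call such a graph a *$\lambda$-expander*.

## III. Distributed Sensor Selection

### A. Problem Definition

Consider a state $\theta\sim N(0,I_d)$ and a finite set $X$ of sensors. Sensor $x$ returns $C_x\theta$ plus independent standard Gaussian noise. Let $A_x=C_x^TC_x$. We call $\|A_x\|$ the SNR of the sensor and $\operatorname{rank}A_x$ its number of channels. Twice the mutual information between $\theta$ and the sensors in $S\subseteq X$ is
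$$f(S)=\log\det\Big(I+\sum_{x\in S}A_x\Big).$$
This function is normalized, monotone and submodular [2]. We write $f(x|S)=f(S\cup\{x\})-f(S)$.

The set $X$ is partitioned into nonempty action sets $X_1,\dots,X_n$, one per agent. An optimal solution $OPT$ maximizes $f$ among sets containing one element of each $X_i$.

An *information graph* $\mathcal G$ is a directed acyclic graph on the agents. Agent $i$ sees the set $X_{\rm in}(i)$ of sensors chosen by its in-neighbors, and chooses
$$x_i\in\arg\max_{x\in X_i}f(x|X_{\rm in}(i)).$$
Any resulting set $S=\{x_1,\dots,x_n\}$ is a *greedy solution*.

### B. Performance Guarantees

For $\rho>0$, define the worst-case competitive ratio
$$\gamma_\rho(\mathcal G)=\inf\frac{f(S)}{f(OPT)}.$$
The infimum is over all dimensions $d$, all instances with $f(OPT)>0$ in which every sensor has SNR at most $\rho$, and all greedy solutions $S$. The linear program of [6] computes the same infimum over all normalized monotone submodular functions, so it gives a lower bound on $\gamma_\rho(\mathcal G)$.

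We need one standard estimate [5]. If $OPT=\{x_1^*,\dots,x_n^*\}$, then submodularity and the greedy rule give
$$f(OPT)\le f(S)+\sum_if(x_i^*|S)\le f(S)+\sum_if(x_i|X_{\rm in}(i)).\tag{4}$$
In particular, $1/(n+1)\le\gamma_\rho(\mathcal G)\le1$.

### C. Main Result

**Theorem III.1.** *There are a constant $c>0$ and an algorithm with the following properties. Given a Turing machine $M$ and an integer $n_0$, the algorithm outputs an information graph $\mathcal G$ on $n\ge n_0$ agents and a rational number $\gamma_0>0$. For every $\rho\in[n^{-c},n^c]$:*

*(i) if $M$ halts, then $\gamma_\rho(\mathcal G)<n^{-c}\gamma_0$;*

*(ii) if $M$ does not halt, then $\gamma_\rho(\mathcal G)>n^{c}\gamma_0$.*

*Consequently, for each fixed $\rho>0$, no algorithm approximates $\gamma_\rho(\mathcal G)$ within a factor $n^c$ on all information graphs.*

The estimate $(n+1)^{-1/2}$ is always correct within a factor $\sqrt{n+1}$. Thus only the constant in the exponent can be improved. We have not tried to optimize it.

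## IV. Packing Representation

Let $H$ be an undirected graph on $h\ge2$ vertices, with loops allowed. We write $u\sim v$ for adjacency.

**Definition IV.1** (Packings)**.** A *projective packing* [19] of $H$ in dimension $d\ge1$ assigns a $d\times d$ orthogonal projection $P_v$ to each vertex, so that $P_uP_v=0$ whenever $u\sim v$. Its value is $\frac1d\sum_v\operatorname{tr}P_v$.

An *approximate packing* in dimension $d\geq1$ assigns to each vertex two matrices $U_v,W_v$ of equal size, with $d$ rows and operator norm at most one, so that
$$\|W_v^TU_u\|\le h^{-2}\quad\text{whenever }u\sim v.$$
Its value is $\frac1d\sum_v\|W_v^TU_v\|_1$.

The suprema of these two values are denoted by $\alpha_p(H)$ and $\eta(H)$, respectively.

Complex projections give the same $\alpha_p(H)$, since $\mathbb C^d$ can be viewed as $\mathbb R^{2d}$. Taking $U_v=W_v=P_v$ shows that $\alpha_p(H)\le\eta(H)$.

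Let $m=h^5$. The *layered network* $\mathcal G_H$ has $n=h^6$ agents $(v,\ell)$, where $v$ is a vertex of $H$ and $\ell\in[m]$. Agent $(v,\ell)$ sees agent $(u,\ell')$ exactly when $u\sim v$ and $\ell'<\ell$.

**Lemma IV.2.** *For every $\rho>0$,*
$$m\,\alpha_p(H)\,\frac{\log(1+\rho)}{\log(1+n\rho)}\le\frac1{\gamma_\rho(\mathcal G_H)}\le14(1+\rho)\,m\,(1+\eta(H)).$$

*Proof of the lower bound:* Take a projective packing of positive value in dimension $d$. Let the state space consist of one common copy of $\mathbb R^d$ and one private copy for each agent. Agent $(v,\ell)$ has two sensors, with matrix $\rho P_v$ on the common copy and on its private copy, respectively.

Suppose that its in-neighbors choose their common sensors. Their ranges are orthogonal to that of $P_v$, so both of its sensors have marginal gain $\log(1+\rho)\operatorname{tr}P_v$. Hence the common sensors form a greedy solution, of value at most $d\log(1+n\rho)$. The private sensors have total value $m\log(1+\rho)\sum_v\operatorname{tr}P_v$, and the bound follows. Ties are inessential, as the private sensors can be made slightly weaker.

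*Proof of the upper bound:* Take any instance and any greedy solution $S$. Let $F=f(S)$, and let $A_{v,\ell}$ be the matrix chosen by agent $(v,\ell)$. Put
$$B=\sum_{v,\ell}A_{v,\ell},\qquad B_{v,\ell}=\sum_{\ell'<\ell}A_{v,\ell'},\qquad\Sigma_{v,\ell}=\Big(I+\sum_{u\sim v}B_{u,\ell}\Big)^{-1}.$$
Let $T=4h^4$, let $P_{v,\ell}$ be the spectral projection of $B_{v,\ell}$ for $[T,\infty)$, and let $P^\perp_{v,\ell}=I-P_{v,\ell}$.

For a projection $P$ and $0\preceq A\preceq\rho I$, we have
$$A\preceq2PAP+2P^\perp AP^\perp\preceq2\rho P+2P^\perp AP^\perp.$$
Together with (4), (1) and $\Sigma_{v,\ell}\preceq I$, this gives
$$f(OPT)\le F+2\rho\sum_{v,\ell}\operatorname{tr}(\Sigma_{v,\ell}P_{v,\ell})+2\sum_{v,\ell}\operatorname{tr}(P^\perp_{v,\ell}A_{v,\ell}).\tag{5}$$

We bound the last sum first. Since $P^\perp_{v,\ell}\preceq(1+T)(I+B_{v,\ell})^{-1}$, the left inequality in (1) telescopes to
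$$\sum_\ell\operatorname{tr}(P^\perp_{v,\ell}A_{v,\ell})\le(1+T)(1+\rho)F\quad\text{for each }v.\tag{6}$$

For the other sum, let $d'$ be the number of eigenvalues of $B$ that are at least one. Then $d'\le F/\log2\le\frac32F$. Every $P_{v,\ell}$ has rank at most $d'$, because $B_{v,\ell}\preceq B$. If $d'=0$, the sum vanishes. Otherwise, let the rows of $R$ be an orthonormal basis of the corresponding spectral subspace of $B$, and let $\Pi=I-R^TR$.

Fix $\ell$ and omit it from the notation. We have $TP_u\preceq B$, and $TP_u\preceq\Sigma_v^{-1}$ when $u\sim v$. Therefore
$$\|\Pi P_u\|\le T^{-1/2},\qquad\|\Sigma_v^{1/2}P_u\|\le T^{-1/2}\quad(u\sim v).$$
Set $U_v=RP_v$ and $W_v=R\Sigma_v^{1/2}$, so that
$$W_v^TU_u=\Sigma_v^{1/2}P_u-\Sigma_v^{1/2}\Pi P_u.$$
For $u\sim v$ this has norm at most $2T^{-1/2}=h^{-2}$. We thus have an approximate packing in dimension $d'$. Moreover,
$$\operatorname{tr}(\Sigma_vP_v)=\|\Sigma_v^{1/2}P_v\|_2^2\le\|\Sigma_v^{1/2}P_v\|_1\le\|W_v^TU_v\|_1+d'T^{-1/2}.$$
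The sum over $v$ is at most $d'(\eta(H)+1)\le\frac32(1+\eta(H))F$.

Substituting this and (6) in (5), and using $2h(1+T)\le10m$, we obtain
$$f(OPT)\le\big(1+3\rho m(1+\eta(H))+10m(1+\rho)\big)F.$$
This implies the claim. ■

## V. Worst-case Instances from Nonlocal Games

### A. The Walk Graph

In this section $x$ and $y$ denote questions. Fix a game with $q\ge2$ answers. Let $\pi$ be the average of the two marginals of $\mu$, and discard the questions with $\pi(x)=0$.

Take a $\lambda$-expander on $N=j^2$ vertices, where $j\ge2$ is a common denominator of the numbers $\pi(x)$. Label its vertices by questions so that the label of a uniformly random vertex has distribution $\pi$.

A *walk* $w$ consists of a starting vertex and $t-1$ choices of an edge. There are $k=ND^{t-1}$ walks. We write $x_s(w)$ for the label of the $s$-th vertex of $w$, and $\mathbb E_w$ for the average over all walks.

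The graph $H_t$ has the $h=kq^t$ vertices $(w,\mathbf a)$ with $\mathbf a\in[q]^t$. Two vertices $(w,\mathbf a)$ and $(w',\mathbf a')$, possibly equal, are adjacent if $(x_s(w),a_s)$ conflicts with $(x_s(w'),a'_s)$ for some $s$. In particular, distinct vertices with the same walk are adjacent.

The main theorem rests on the following lemma. Its constants do not depend on the number of questions.

**Lemma V.1.** *For every $q\ge2$ and $\delta\in(0,1)$ there are $\lambda>0$, $c_0\in(0,\frac12]$ and $t_0$ such that the following holds for every game with $q$ answers and every $t\ge t_0$.*

*(i) If the game has a perfect synchronous strategy, then $\alpha_p(H_t)\ge k$.*

*(ii) If the game has value at most $1-\delta$, then $\eta(H_t)\le e^{-c_0t}k$.*

We prepare for the proof with two lemmas.

### B. Sampling along a Walk

The first lemma says that a spread-out matrix carries little information about a typical step of the walk. The use of (3) for expander walks is due to Garg, Lee, Song and Srivastava [20]. We give a proof because we need a bound with no loss in the dimension.

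**Lemma V.2.** *For every $\epsilon\in(0,1)$ there are $\lambda,c_1>0$ and $t_1$ with the following property. Consider walks with $t\ge t_1$ on a labeled $\lambda$-expander. Let $\Omega_w\succeq0$ be $d\times d$ matrices with $\mathbb E_w\operatorname{tr}\Omega_w\le2$ and $\|\Omega_w\|\le e^{c_1t}/d$ for all $w$. Then*
$$\frac1t\sum_{s=1}^t\mathbb E_{x\sim\pi}\big\|\mathbb E_w[\Omega_w\mid x_s(w)=x]-\mathbb E_w\Omega_w\big\|_1\le\epsilon.\tag{7}$$

*Proof.* Put $\tau=\epsilon/32$, $\lambda=\tau^2/8$ and $c_1=\tau^2$. Let $Y_s(x)$ be the sign of the symmetric matrix inside the norm in (7), and let
$$Z_s(x)=\tfrac12\big(Y_s(x)-\mathbb E_{y\sim\pi}Y_s(y)\big),\qquad Z_w=\sum_sZ_s(x_s(w)).$$
Each $Z_s(x)$ has norm at most one and mean zero over $x$. The left side of (7) equals $\frac2t\mathbb E_w\operatorname{tr}(Z_w\Omega_w)$. We claim that
$$\tfrac1d\,\mathbb E_w\operatorname{tr}e^{\tau Z_w}\le e^{2\tau^2t}.\tag{8}$$

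For real $u$, put $\zeta=\tau(1+iu)/2$ and $M_w(u)=\prod_se^{\zeta Z_s(x_s(w))}$. Give the complex $d\times d$ matrices the inner product $\frac1d\operatorname{tr}(A^*B)$, and let $L_s(x)$ be the operator
$$A\mapsto e^{\zeta Z_s(x)}Ae^{\bar\zeta Z_s(x)}.$$
Then $L_s(x)=e^{\mathcal D}$, where $\mathcal DA=\zeta Z_s(x)A+\bar\zeta AZ_s(x)$. The operator $\mathcal D$ has mean zero over $x$ and norm at most $\tau\sqrt{1+u^2}$. Also $\|e^{r\mathcal D}\|\le e^\tau\le2$ for $r\in[0,1]$. Taylor's formula with integral remainder gives
$$\|\mathbb E_xL_s(x)\|\le1+\tau^2(1+u^2).$$

Now consider matrix-valued functions on the vertices of the expander, with the uniform measure. Let $\mathbf L_s$ act as $L_s(x)$ at each vertex with label $x$. Let $K$ and $J$ act on the vertex argument, and let $\mathbf 1$ be the constant function $I$. Then
$$\tfrac1d\,\mathbb E_w\|M_w(u)\|_2^2=\langle\mathbf 1,(K\mathbf L_1K)\cdots(K\mathbf L_tK)\mathbf 1\rangle.$$
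Since $\|K\mathbf L_sK\|\le\|J\mathbf L_sJ\|+4\lambda$ and $\|J\mathbf L_sJ\|=\|\mathbb E_xL_s(x)\|$, this is at most
$$g(u)=\exp\big(t(\tau^2(1+u^2)+4\lambda)\big).$$
By (3) and Jensen's inequality,
$$\tfrac1d\operatorname{tr}e^{\tau Z_w}\le\exp\Big(\int\beta\log g\Big)\int\beta(u)\frac{\|M_w(u)\|_2^2}{d\,g(u)}\,du.$$
The last integral has mean at most one over $w$, and $\int\beta\log g=t(\frac43\tau^2+4\lambda)\le2\tau^2t$. This proves (8).

Every eigenvalue $z$ of $Z_w$ is at most $t$, so $z\le4\tau t+te^{\tau(z-4\tau t)}$. Hence
$$\tfrac2t\,\mathbb E_w\operatorname{tr}(Z_w\Omega_w)\le16\tau+2e^{c_1t}e^{-4\tau^2t}e^{2\tau^2t}=\tfrac\epsilon2+2e^{-\tau^2t}.$$
This is at most $\epsilon$ for large $t$. ■

### C. Rounding to a Strategy

The second lemma turns two nearly biorthogonal decompositions of one matrix into a strategy.

**Lemma V.3.** *For every $q\ge2$ and $\delta\in(0,1)$ there is $\epsilon_0\in(0,1)$ with the following property. Consider a game with $q$ answers. Suppose that $\sigma$, $\Omega_{xa}$, $\Omega'_{xa}$ are positive semidefinite matrices of the same order, with $\operatorname{tr}\sigma=1$, such that*

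*(a) $\mathbb E_{x\sim\pi}\big[\|\sum_a\Omega_{xa}-\sigma\|_1+\|\sum_a\Omega'_{xa}-\sigma\|_1\big]\le\epsilon_0$;*

*(b) $\|(\Omega_{xa})^{1/2}(\Omega'_{yb})^{1/2}\|_1\le\epsilon_0$ whenever $(x,a)$ and $(y,b)$ conflict.*

*Then the value of the game exceeds $1-\delta$.*

*Proof.* Let $\Omega_x=\sum_a\Omega_{xa}$. Define $E_{xa}=\Omega_x^{-1/2}\Omega_{xa}\Omega_x^{-1/2}$ using the pseudoinverse, and add the projection onto $\ker\Omega_x$ to $E_{x1}$. Then
$$\sum_aE_{xa}=I,\qquad\Omega_x^{1/2}E_{xa}\Omega_x^{1/2}=\Omega_{xa}.$$
Define $\Omega'_y$ and $E'_{yb}$ in the same way. Let $R=\sigma^{1/2}$, and let $\psi$ be the unit vector with coefficient matrix $R$. This strategy answers $(a,b)$ with probability $\operatorname{tr}(E_{xa}RE'_{yb}R)$.

Call $x$ *good* if the bracket in (a) is at most $\epsilon_0^{1/2}$. By Markov's inequality, both questions are good with probability at least $1-2\epsilon_0^{1/2}$ under $\mu$. For good $x$ and $y$, inequality (2) gives
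$$\|\Omega_x^{1/2}(\Omega'_y)^{1/2}-\sigma\|_1\le3\epsilon_0^{1/4}.$$
By polar decomposition, the norm in (b) equals $\|E_{xa}^{1/2}\Omega_x^{1/2}(\Omega'_y)^{1/2}(E'_{yb})^{1/2}\|_1$. Therefore, for conflicting pairs with good questions,
$$\|E_{xa}\sigma E'_{yb}\|_1\le\nu:=4\epsilon_0^{1/4}.\tag{9}$$

Next we show that $E'_{yb}$ nearly commutes with $R$ when $y$ is good. Write $E=E_{yb}$, $E'=E'_{yb}$ and $Y=E-E'$. We have
$$E\sigma-\sigma E'=\sum_{a\ne b}\big(E_{yb}\sigma E'_{ya}-E_{ya}\sigma E'_{yb}\big),$$
so (9) gives $\|E\sigma-\sigma E'\|_1\le\nu':=2q\nu$. The matrices $Y,E,E',\sigma$ are real symmetric and $\|Y\|\le1$, so
$$\|YR\|_2^2=\operatorname{tr}\big(Y(E\sigma-\sigma E')\big)\le\nu'.$$
Since $[E',\sigma]=(E\sigma-\sigma E')-Y\sigma$, it follows that $\|[E',\sigma]\|_1\le\nu'+\sqrt{\nu'}$.

For $z,z'\in[0,1]$ we have $|z-z'|\le2|e^{iz}-e^{iz'}|$. Working in an eigenbasis of $E'$ and then using (2), we get
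$$\begin{aligned}\|[E',R]\|_2&\le2\|e^{iE'}Re^{-iE'}-R\|_2\le2\|e^{iE'}\sigma e^{-iE'}-\sigma\|_1^{1/2}\\&\le2\|[E',\sigma]\|_1^{1/2}\le\nu'':=2\big(\nu'+\sqrt{\nu'}\big)^{1/2}.\end{aligned}$$
The third inequality follows by integrating the derivative of $e^{irE'}\sigma e^{-irE'}$ over $r\in[0,1]$.

For a conflicting pair with good questions, we conclude that
$$\operatorname{tr}(E_{xa}RE'_{yb}R)=\operatorname{tr}(E_{xa}\sigma E'_{yb})+\operatorname{tr}(E_{xa}R[E'_{yb},R])\le\nu+\nu''.$$
The strategy thus loses with probability at most $2\epsilon_0^{1/2}+q^2(\nu+\nu'')$. This is less than $\delta$ when $\epsilon_0$ is small. ■

### D. Proof of Lemma V.1

*Proof of (i):* Assign the projection $\bigotimes_sE_{x_s(w),a_s}$ to the vertex $(w,\mathbf a)$. Adjacent vertices receive projections with zero product. For each walk, the projections sum to the identity. This is a projective packing of value $k$.

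*Proof of (ii):* Take $\epsilon_0$ from Lemma V.3 and put $\epsilon=\epsilon_0/20$. Take $\lambda,c_1,t_1$ from Lemma V.2 for this $\epsilon$. Set
$$\omega=\frac{\log2q}{\log(1+\epsilon)},\qquad c_0=\min\Big\{\frac12,\frac{c_1}{2(1+\omega)}\Big\},\qquad p=\tfrac12e^{-c_0t}.$$
Since $h\ge k\ge2^{t-1}$, there is $t_0\ge t_1$, depending only on $q$ and $\delta$, such that for $t\ge t_0$,
$$pk\ge1,\qquad\frac2{ph}\le\epsilon_0,\qquad2q(2/p)^{1+\omega}\le e^{c_1t}.\tag{10}$$

Suppose that $H_t$ has an approximate packing in dimension $d$ of value greater than $2pk$. We will verify the hypotheses of Lemma V.3, which contradicts the bound on the value of the game. As in proofs of parallel repetition [21], the strategy will come from a single coordinate about which little is known.

*Step 1: Removing small singular values.* For each vertex $v$, multiply $U_v$ and $W_v$ on the right by the right and left singular vectors of $W_v^TU_v$, respectively, keeping only those with singular value greater than $1/h$. The result is still an approximate packing, possibly with some empty matrices. Now $W_v^TU_v$ is diagonal with entries in $(1/h,1]$. Each vertex loses at most $d/h$ in trace norm, so
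$$\sum_v\operatorname{tr}(W_v^TU_v)\ge(2pk-1)d\ge pkd.$$

For a walk $w$, concatenate the matrices $U_{(w,\mathbf a)}$ side by side to form $U_w$, and form $W_w$ likewise. The off-diagonal blocks of $W_w^TU_w$ have norm at most $h^{-2}$. Its off-diagonal part therefore has norm at most $q^th^{-2}\le1/h$. Hence $W_w^TU_w$ is invertible, so $U_w$ and $W_w$ have at most $d$ columns. We obtain
$$\|U_w\|_2^2\le d,\quad\|W_w\|_2^2\le d,\quad\|W_w^TU_w\|\le2,\quad\mathbb E_w\|W_w^TU_w\|_1\ge pd.\tag{11}$$

*Step 2: A potential.* For an invertible $d\times d$ matrix $C$, let
$$\Gamma_w=CU_wU_w^TC^T,\qquad\Gamma'_w=C^{-T}W_wW_w^TC^{-1}.$$
The change of basis $U\mapsto CU$, $W\mapsto C^{-T}W$ preserves all products $W_v^TU_u$. We choose $C$ by a variational argument in the spirit of Forster's transform [22].

For $\kappa\in(0,1]$ and $z\ge0$, define
$$\Psi_\kappa(z)=\frac{\log(1+\kappa z)}\kappa,\qquad\phi_\kappa(z)=\frac z{1+\kappa z},$$
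and put
$$\Phi(C,\kappa)=\mathbb E_w\operatorname{tr}\big[\Psi_\kappa(\Gamma_w)+\Psi_\kappa(\Gamma'_w)\big],\qquad\Phi_*(\kappa)=\inf_C\Phi(C,\kappa).$$
We claim that
$$pd\le\Phi_*(\kappa)\le2d.\tag{12}$$

The upper bound follows from (11) with $C=I$. For the lower bound, fix $w$ and $C$. Put $U=\sqrt\kappa\,CU_w$ and $W=\sqrt\kappa\,C^{-T}W_wO$, where the orthogonal matrix $O$ is chosen to make $W^TU$ symmetric positive semidefinite. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\det(I+\kappa\Gamma_w)\det(I+\kappa\Gamma'_w)=\det(I+U^TU)\det(I+W^TW)\ge\det(I+W^TU)^2.$$
The eigenvalues of $W^TU$ lie in $[0,2]$, where $2\log(1+z)\ge z$. So the logarithm of the right side is at least $\kappa\|W_w^TU_w\|_1$. Averaging over $w$ proves (12).

*Step 3: Choosing the scale and the basis.* Consider the scales $(2q)^{-j}$ for $0\le j\le\lceil\log(2/p)/\log(1+\epsilon)\rceil$. By (12), the function $\Phi_*$ cannot grow by more than a factor $1+\epsilon$ at every step along these scales. Hence there is a scale $\kappa\le1/(2q)$ with
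$$\Phi_*(\kappa)\le(1+\epsilon)\Phi_*(2q\kappa),\qquad1/\kappa\le2q(2/p)^\omega.\tag{13}$$

For $\xi>0$, the function
$$\Phi(C,\kappa)+\xi\big(\|C\|_2^2+\|C^{-1}\|_2^2\big)$$
has compact sublevel sets in the invertible matrices, so it has a minimizer. As $\xi\to0$, its minimum tends to $\Phi_*(\kappa)$. Thus, at the minimizer, the first term tends to $\Phi_*(\kappa)$ and the penalty tends to zero.

Differentiate along $e^{rY}C$ at $r=0$, with $Y$ symmetric. The derivative of $\operatorname{tr}\Psi_\kappa(\Gamma_w)$ is $2\operatorname{tr}(Y\phi_\kappa(\Gamma_w))$, and that of $\operatorname{tr}\Psi_\kappa(\Gamma'_w)$ is $-2\operatorname{tr}(Y\phi_\kappa(\Gamma'_w))$. The minimizer therefore satisfies
$$\mathbb E_w\phi_\kappa(\Gamma_w)-\mathbb E_w\phi_\kappa(\Gamma'_w)=\xi\big(C^{-T}C^{-1}-CC^T\big).$$
The trace norm of the right side is at most the penalty. So we can fix $C$ such that, with $\Phi=\Phi(C,\kappa)$,
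$$\Phi\le(1+\epsilon)\Phi_*(\kappa),\qquad\|\mathbb E_w\phi_\kappa(\Gamma_w)-\mathbb E_w\phi_\kappa(\Gamma'_w)\|_1\le\epsilon\Phi/2.\tag{14}$$

By (13) and (14), $\Phi(C,2q\kappa)\ge(1-2\epsilon)\Phi$. The function $\kappa\mapsto\log(1+\kappa z)$ is concave with derivative $\phi_\kappa(z)$, which gives
$$2\Psi_{2q\kappa}-\Psi_\kappa\le2\Psi_{2q\kappa}-\Psi_{q\kappa}\le\phi_{q\kappa}\le\phi_\kappa\le\Psi_\kappa.$$
Consequently,
$$(1-4\epsilon)\Phi\le\mathbb E_w\operatorname{tr}\big[\phi_{q\kappa}(\Gamma_w)+\phi_{q\kappa}(\Gamma'_w)\big]\le\mathbb E_w\operatorname{tr}\big[\phi_\kappa(\Gamma_w)+\phi_\kappa(\Gamma'_w)\big]\le\Phi.\tag{15}$$

*Step 4: Choosing a coordinate.* Put
$$\Omega_w=\frac2\Phi\phi_\kappa(\Gamma_w),\qquad\Omega'_w=\frac2\Phi\phi_\kappa(\Gamma'_w),$$
and denote their means by $\bar\Omega$ and $\bar\Omega'$. By (14) and (15), we have $\|\bar\Omega-\bar\Omega'\|_1\le\epsilon$ and $\operatorname{tr}(\bar\Omega+\bar\Omega')\in[2-8\epsilon,2]$. Let $\sigma$ be $\bar\Omega+\bar\Omega'$ divided by its trace. Then
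$$\|\bar\Omega-\sigma\|_1+\|\bar\Omega'-\sigma\|_1\le9\epsilon.\tag{16}$$

Since $\phi_\kappa\le1/\kappa$, the bounds (12), (13) and (10) give
$$\|\Omega_w\|,\ \|\Omega'_w\|\le\frac2{\kappa pd}\le\frac{e^{c_1t}}d.$$
Apply Lemma V.2 to both families and add the two bounds. There is a coordinate $s$ for which
$$\mathbb E_{x\sim\pi}\Big[\big\|\mathbb E_w[\Omega_w\mid x_s=x]-\bar\Omega\big\|_1+\big\|\mathbb E_w[\Omega'_w\mid x_s=x]-\bar\Omega'\big\|_1\Big]\le2\epsilon.\tag{17}$$

*Step 5: Splitting by the answer.* Write $\Gamma_w=\sum_a\Gamma_{w,a}$, where $\Gamma_{w,a}$ is the sum of $CU_vU_v^TC^T$ over the vertices $v=(w,\mathbf a)$ with $a_s=a$. Operator concavity of $\phi_{q\kappa}$ gives
$$\sum_a\phi_{q\kappa}(\Gamma_{w,a})\preceq q\,\phi_{q\kappa}(\Gamma_w/q)=\phi_\kappa(\Gamma_w).$$
Since $\Gamma_{w,a}\preceq\Gamma_w$, we also have
$$\sum_a\operatorname{tr}\phi_{q\kappa}(\Gamma_{w,a})\ge\sum_a\operatorname{tr}\big(\Gamma_{w,a}(I+q\kappa\Gamma_w)^{-1}\big)=\operatorname{tr}\phi_{q\kappa}(\Gamma_w).$$
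Define $\Gamma'_{w,a}$ analogously; it satisfies the same two inequalities. Set
$$\Omega_{xa}=\frac2\Phi\,\mathbb E_w[\phi_{q\kappa}(\Gamma_{w,a})\mid x_s=x],\qquad\Omega'_{xa}=\frac2\Phi\,\mathbb E_w[\phi_{q\kappa}(\Gamma'_{w,a})\mid x_s=x].$$

The matrix $\mathbb E_w[\Omega_w\mid x_s=x]-\sum_a\Omega_{xa}$ and its primed counterpart are positive semidefinite. By (15), the sum of their traces has mean at most $8\epsilon$ over $x\sim\pi$. Adding (16) and (17), the left side of condition (a) in Lemma V.3 is at most $19\epsilon\le\epsilon_0$.

For condition (b), let $(x,a)$ and $(y,b)$ conflict, and take walks with $x_s(w)=x$ and $x_s(w')=y$. Every vertex $u$ contributing to $\Gamma_{w,a}$ is adjacent to every vertex $v$ contributing to $\Gamma'_{w',b}$. Hence
$$\operatorname{tr}(\Gamma_{w,a}\Gamma'_{w',b})=\sum_{u,v}\|W_v^TU_u\|_2^2\le q^{2t}dh^{-4}\le dh^{-2}.$$
Using $\phi_{q\kappa}(\Gamma)\preceq\Gamma$ and averaging over $w$ and $w'$, we obtain
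$$\|(\Omega_{xa})^{1/2}(\Omega'_{yb})^{1/2}\|_1\le\sqrt{d\operatorname{tr}(\Omega_{xa}\Omega'_{yb})}\le\frac{2d}{\Phi h}\le\frac2{ph}\le\epsilon_0.$$
Both hypotheses of Lemma V.3 hold, which is the desired contradiction. ■

### E. Proof of Theorem III.1

Take $q$ and $\delta$ from Theorem II.1, and then $\lambda,c_0,t_0$ from Lemma V.1. Let $D$ be the degree of the $\lambda$-expanders. Fix a rational $c\in(0,1]$ with
$$48c\le\frac{c_0}{\log(2Dq)}.$$
All of these are absolute constants, and can be built into the algorithm.

Given $M$ and $n_0$, construct the game of Theorem II.1, the graph $H_t$, and the layered network $\mathcal G=\mathcal G_{H_t}$. Choose $t\ge\max\{t_0,N\}$ large enough that $n=h^6$ satisfies
$$n\ge n_0,\qquad n^c\ge56,\qquad n^c\ge2\log(1+n^2).$$
Since $N\le2^t$, we have $h\le(2Dq)^t$, and so $e^{-c_0t}\le n^{-8c}$. Output $\mathcal G$ and a rational $\gamma_0$ within a factor two of $n^{4c}/(mk)$. Let $\rho\in[n^{-c},n^c]$.

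Suppose that $M$ halts. Then $\alpha_p(H_t)\ge k$. Also $\log(1+\rho)\ge n^{-c}/2$ and $\log(1+n\rho)\le n^c/2$. Lemma IV.2 gives $1/\gamma_\rho(\mathcal G)\ge mk\,n^{-2c}$, which implies (i).

Suppose that $M$ does not halt. Then $\eta(H_t)\le e^{-c_0t}k$, and $e^{-c_0t}k\ge1$ by (10). Lemma IV.2 gives
$$1/\gamma_\rho(\mathcal G)\le56\,n^c\,mk\,e^{-c_0t}\le mk\,n^{-6c},$$
which implies (ii).

Finally, a fixed $\rho$ lies in $[n^{-c},n^c]$ once $n_0$ is large. Comparing an $n^c$-approximation of $\gamma_\rho(\mathcal G)$ with $\gamma_0$ would then decide whether $M$ halts. ■

## VI. Worst-Case Studies

We now draw consequences for the programming approach. Throughout, $c$ is the constant from the proof of Theorem III.1.

### A. Limits of Relaxations

One can tighten the program of [6] by adding inequalities valid for Gaussian sensors, or replace it by a hierarchy of semidefinite programs. No effective scheme of this kind converges to the true ratio on every graph.

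**Corollary VI.1.** *Fix $\rho>0$. Let $g_1(\mathcal G),g_2(\mathcal G),\dots$ be rational lower bounds on $\gamma_\rho(\mathcal G)$, with $g_j(\mathcal G)$ computable from $j$ and $\mathcal G$. Then, for infinitely many information graphs,*
$$\sup_jg_j(\mathcal G)<n^{-c}\gamma_\rho(\mathcal G).$$

*Proof.* Otherwise, apply Theorem III.1 with $n_0$ large. Some $g_j(\mathcal G)$ exceeds $\gamma_0$ exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable, which is false. ■

### B. Size of Worst-Case Instances

As in [6], two actions per agent suffice: deleting every sensor except the greedy and optimal choices preserves both solutions. The size of the sensors themselves behaves very differently. Let $\gamma_{\rho,r}(\mathcal G)$ be the worst-case ratio when each sensor also has at most $r$ channels.

**Corollary VI.2.** *Fix a rational $\rho>0$. Given $\mathcal G$ and $r\geq1$, the number $\gamma_{\rho,r}(\mathcal G)$ can be computed to any precision. However, for every computable function $r(n)$, there are infinitely many information graphs with*
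$$\gamma_{\rho,r(n)}(\mathcal G)>n^c\gamma_\rho(\mathcal G).$$

*Proof.* We may assume that there are at most $2n$ sensors and, after restricting to the span of their ranges, that $d\le2nr$. The greedy conditions are polynomial inequalities between determinants. For positive integers $a,b$, so is the condition $f(S)<(a/b)f(S')$, where $S'$ is another feasible set. Whether $\gamma_{\rho,r}(\mathcal G)<a/b$ is therefore decidable by Tarski's theorem [23], and bisection proves the first claim.

If the second claim failed, then testing whether $\gamma_{\rho,r(n)}(\mathcal G)<\gamma_0$ in Theorem III.1, with $n_0$ large, would decide whether $M$ halts. ■

### C. Hardness of Packing Numbers

The *quantum independence number* $\alpha_q(H)$ [19] is the largest $k$ for which there are finite-dimensional projections $P_v^j$, $j\in[k]$, with $\sum_vP_v^j=I$, and with $P_u^jP_v^{j'}=0$ whenever $j\ne j'$ and either $u=v$ or $u\sim v$. Summing over $j$ shows that $\alpha_q(H)\le\alpha_p(H)$ for a simple graph $H$.

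**Corollary VI.3.** *No algorithm approximates $\alpha_p(H)$, or $\alpha_q(H)$, within a factor $h^c$ on all simple graphs $H$ with $h$ vertices.*

*Proof.* Use $H_t$ from Section V-E, and delete the vertices with loops, which carry the zero projection in any projective packing. If $M$ halts, the projections in the proof of Lemma V.1(i), with $j$ indexing the walks, show that both parameters are at least $k$. Otherwise both are at most $\eta(H_t)\le e^{-c_0t}k\le h^{-48c}k$. ■

## VII. Conclusions

The worst case of the distributed greedy strategy over all submodular functions is determined by a linear program. Its worst case over Gaussian sensors with bounded SNR and arbitrarily many channels cannot be computed even within a factor $n^c$. Bounding the number of channels restores computability, but no computable bound captures the general case within that factor. Our argument allows the SNR to grow as $n^c$, and does not apply when the SNR is unrestricted. That case, and the best value of $c$, are left open.
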